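# How the cone affects the worst-case rate of a derivative-free descent method for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the derivative-free descent method of Pan and Chen needs, in the worst case, to halve the Fischer–Burmeister merit function of a second-order cone complementarity problem. The mapping is strongly monotone with small modulus $\mu$ and has a fixed Lipschitz constant. The backtracking factors satisfy $0<\gamma<\beta<1$, and $\nu=\log\gamma/\log\beta>1$. On polyhedral products of second-order cones of total dimension at least two, the exact order is $\mu^{-(1+\nu)}$. On products with six non-polyhedral blocks and at least twenty further coordinates, it is $\mu^{-2\nu}$, and no product is worse. All constants are independent of the number and sizes of the blocks. Thus the exponential dependence on the block size in the known rate can be removed, but the rate for the non-negative orthant does not extend to second-order cones. A small change in the line search gives the order $\mu^{-(1+\nu)}$ in both cases.

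**Keywords:** second-order cone complementarity problem; Fischer–Burmeister function; derivative-free methods; worst-case complexity; lower bounds

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\},$$

with $n_1+\cdots+n_m=n$. The *second-order cone complementarity problem* (SOCCP) asks for a vector $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.$$

If all $n_i=1$, this is the non-linear complementarity problem (NCP). The cone is polyhedral exactly when all $n_i\le2$. The solutions are the zeros of the Fischer–Burmeister (FB) merit function [4,6]

$$\Psi(\zeta):=\psi_{\rm FB}(\zeta,F(\zeta)),\qquad \psi_{\rm FB}(x,y):=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2,$$

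where squares and square roots are taken blockwise in the Jordan algebra of $\mathcal K$.

Several methods for the NCP decrease a merit function without using the Jacobian of $F$; see [7] for global convergence and [2,10,13] for linear convergence. Yamada, Yamashita and Fukushima [13] combine the two partial gradients with weights $\beta^l$ and $1-\beta^l$, use the step size $\gamma^l$, and find $l$ by backtracking. Pan and Chen [11] carried this method over to the SOCCP and proved linear convergence for strongly monotone $F$ under growth and smoothness conditions. The relative decrease that they guarantee contains the factor $((3-2\sqrt2)/2)^{2n_i}<135^{-n_i}$. They inferred that the rate depends on the structure of $\mathcal K$, in contrast with the NCP [11, Remark 5.1]. An upper estimate cannot show that such a dependence is real, however, and we know of no earlier lower bound for this method, even for the NCP.

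In this article we show that the dependence is real, but of a different kind. Fix the Lipschitz constant of $F$ and the parameters of the method, with $0<\gamma<\beta<1$, and put $\nu:=\log\gamma/\log\beta>1$. Let $N(\mathcal K,\mu)$ be the worst-case number of iterations needed to halve $\Psi$ when $F$ is strongly monotone with modulus $\mu$. For small $\mu$ and $n\ge2$, Theorems 4.1, 4.2, 5.1 and 5.2 give

$$c\mu^{-(1+\nu)}\le N(\mathcal K,\mu)\le C\mu^{-2\nu}$$

with constants independent of $\mathcal K$, and show that both orders occur:

- $N(\mathcal K,\mu)$ has order $\mu^{-(1+\nu)}$ if $\mathcal K$ is polyhedral.
- $N(\mathcal K,\mu)$ has order $\mu^{-2\nu}$ if six blocks have dimension at least $3$ and the remaining blocks have total dimension at least $20$.

The main work lies in the polyhedral upper bound and the non-polyhedral lower bound. The former uses an auxiliary function obtained by integrating the sum of the partial gradients. This idea comes from the theory of population games [5,8], where integrability is known to play a key role in convergence. The latter uses a periodic motion that keeps the iterates outside the cone. As in the examples of Cartis, Gould and Toint [1] for unconstrained minimization, we prescribe the iterates first and then interpolate the data.

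We write $\psi$ for $\psi_{\rm FB}$, and $\mathbb S$ for the space of real symmetric $2\times2$ matrices with the trace inner product. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the Lipschitz constant $L$ and on the parameters $\beta,\gamma,\sigma$ of Algorithm 4.1. We assume throughout that $0<\mu\le\mu_0$, where $\mu_0\le\min\{1,L/4\}$ is a sufficiently small constant of the same kind.

## 2. Preliminaries

The Jordan product on one block is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. We denote its identity element by $\mathbf 1$ and the symmetric operator $y\mapsto x\circ y$ by $L_x$. For a pair $(x,y)$, put

$$z:=(x^2+y^2)^{1/2},\quad r:=x+y-z,\quad u:=\nabla_x\psi,\quad v:=\nabla_y\psi,\quad g:=u+v .$$

The following facts are known.

**Lemma 2.1** *Let $\mathcal K=\mathcal K^n$.*

(a) [4] *The function $\psi$ is continuously differentiable and $\langle u,v\rangle\ge0$. If $z\in\operatorname{int}\mathcal K$, then $u=(I-L_xL_z^{-1})r$ and $v=(I-L_yL_z^{-1})r$.*

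(b) [3, Theorem 3.1] *The gradient $\nabla\psi$ is globally Lipschitz continuous.*

(c) [6, Proposition 3.4] *If $z\in\operatorname{int}\mathcal K$, then $L_z^2-L_x^2-L_y^2$ is positive semidefinite.*

(d) [12] *If $n=1$, then $(2-\sqrt2)|\min\{x,y\}|\le|r|\le(2+\sqrt2)|\min\{x,y\}|$.*

The linear isometries

$$(x_1,x_2)\mapsto\frac{(x_1+x_2,\,x_1-x_2)}{\sqrt2},\qquad (x_1,x_2,x_3)\mapsto\frac1{\sqrt2}\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix}$$

are positive multiples of Jordan isomorphisms. Since $r$ is positively homogeneous, they preserve $\psi$. We therefore identify $\mathcal K^2$ with $\mathbb R^2_+$, and $\mathcal K^3$ with the positive semidefinite cone in $\mathbb S$, where $x\circ y=(xy+yx)/2$. On $\mathbb S$, the function $\psi$ is invariant under simultaneous orthogonal conjugation of $x$ and $y$.

We also need Kirszbraun's theorem [9] and a standard consequence of it.

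**Lemma 2.2** *A Lipschitz mapping from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. A strongly monotone Lipschitz mapping $H$ on a subset of $\mathbb R^n$ has a strongly monotone Lipschitz extension to $\mathbb R^n$.*

*Proof* The first statement is Kirszbraun's theorem. For small $\kappa>0$, the mapping $I-\kappa H$ has Lipschitz constant less than $1$. Extend it to a mapping $G$ with the same constant and take $(I-G)/\kappa$. ■

## 3. Further properties of $\psi_{\rm FB}$

We begin by removing the dimension from the estimates in [11, Propositions 3.1 and 3.2].

**Proposition 3.1** *The following hold for every $\mathcal K$.*

(a) $(2-\sqrt2)\|r\|\le\|g\|\le(2+\sqrt2)\|r\|$. *In particular, $\psi/2\le\|g\|^2\le24\psi$.*

(b) $\|u\|^2+\|v\|^2\le\|g\|^2\le2(\|u\|^2+\|v\|^2)$.

(c) *The gradient $\nabla\psi$ is Lipschitz continuous with an absolute constant.*

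*Proof* It suffices to treat one block. If $z\in\operatorname{int}\mathcal K$, Lemma 2.1 (c) gives, for every vector $h$,

$$\|L_{x+y}h\|^2\le2\|L_xh\|^2+2\|L_yh\|^2\le2\|L_zh\|^2 .$$

Taking $h=L_z^{-1}r$ yields $\|g-2r\|\le\sqrt2\|r\|$. Such pairs $(x,y)$ are dense, so (a) follows. Part (b) follows from $\langle u,v\rangle\ge0$.

For (c), note that $\psi$ is unchanged when the same orthogonal transformation acts on the last $n-1$ coordinates of $x$ and $y$. Using a reflection, we see that if one of these coordinates vanishes in both $x$ and $y$, then it vanishes in $u$ and $v$. Any four vectors can be moved into the first five coordinates by such a transformation. Hence the largest of the constants in Lemma 2.1 (b) for $n\le5$ serves for all $n$. ■

The next lemma concerns the scalar case and is the basis of the polyhedral bound.

**Lemma 3.1** *Let $n=1$, and define $S(x,y):=\int_0^yg(x,\eta)\,d\eta$ for $x\ge0$.*

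(a) *Both $u$ and $v$ are non-negative multiples of $\min\{x,y\}$, and $\frac13|\min\{x,y\}|\le|g|\le12|\min\{x,y\}|$.*

(b) *We have $0\le S(x,y)\le6y^2$ and $|S(x,y)-S(x',y)|\le C|y||x-x'|$. Moreover, $S(0,y)=0$ for $y\ge0$.*

(c) *The function $S(\cdot,y)$ is non-decreasing if $y>0$ and non-increasing if $y\le0$.*

*Proof* Away from the origin, $u=(1-x/z)r$ and $v=(1-y/z)r$, and $r$ has the sign of $\min\{x,y\}$. So (a) follows from Lemma 2.1 (d) and Proposition 3.1 (a). Part (b) follows from (a) and Proposition 3.1 (c).

For (c), it suffices to show that $\partial_xg\ge0$ for $x>0$. We have $g=3(x+y-z)-2xy/z$, and by homogeneity we may evaluate its derivative where $z=1$. There

$$\partial_xg=3(1-x)-2y^3=\frac{y^2(3-2y-2xy)}{1+x}\ge0,$$

because $y\le1$ and $2xy\le1$. ■

For the lower bounds we need the behaviour of $\psi$ when one argument is large.

**Lemma 3.2** *As $R\to\infty$, we have $\psi(R\mathbf 1+x,y)\to\frac12\|y\|^2$ and $\psi(x,R\mathbf 1+y)\to\frac12\|x\|^2$. The functions and their gradients converge uniformly on bounded sets.*

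*Proof* The mapping $r$ is smooth near $(\mathbf 1,0)$. At that point it vanishes and has derivative $(x,y)\mapsto y$. Now use $r(R\mathbf 1+x,y)=R\,r(\mathbf 1+x/R,\,y/R)$ and the symmetry of $r$. ■

**Lemma 3.3** *Let $E=\operatorname{diag}(1,0)$, and let $\mathcal C$ be a compact subset of $\{x\in\mathbb S\mid x_{11}>0\}$. There are smooth functions $\eta,\hat\psi,\hat u,\hat v$ of $(x,\kappa,\epsilon)$, defined near $\mathcal C\times\{(0,0)\}$, such that for $\epsilon>0$ and $y=\operatorname{diag}(\eta,1/\epsilon)$,*

$$\psi(x,y)=\hat\psi,\qquad u(x,y)=\hat u,\qquad v(x,y)=\kappa E+\epsilon\hat v .$$

*Moreover, $\hat u(x,0,0)=x-x_{11}E$.*

*Proof* First regard $\eta$ as a free variable, and seek $z$ and $h=L_z^{-1}r$ in the form

$$z=\begin{bmatrix}z_1&\epsilon z_3\\ \epsilon z_3&\epsilon^{-1}+\epsilon z_2\end{bmatrix},\qquad h=\begin{bmatrix}h_1&\epsilon h_3\\ \epsilon h_3&\epsilon h_2\end{bmatrix}.$$

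The equation $z^2=x^2+y^2$ becomes

$$\begin{aligned}z_1^2+\epsilon^2z_3^2&=x_{11}^2+x_{12}^2+\eta^2,\\ 2z_2+\epsilon^2(z_2^2+z_3^2)&=x_{12}^2+x_{22}^2,\\ z_3(1+\epsilon z_1+\epsilon^2z_2)&=x_{12}(x_{11}+x_{22}).\end{aligned}$$

By the implicit function theorem, this system has a solution with $z_1>0$ that is smooth in $(x,\eta,\epsilon)$ near $\epsilon=0$. For small $\epsilon>0$ the matrix $z$ is positive definite, so it is the required square root. Thus $z-y$ and $r$ extend smoothly to $\epsilon=0$.

The equation $z\circ h=r$ is a linear system for $(h_1,h_2,h_3)$ with smooth coefficients. At $\epsilon=0$ it reads $z_1h_1=r_{11}$, $h_2=r_{22}$, $h_3=2r_{12}$, so its solution is smooth. Hence $\psi$, $u=r-x\circ h$ and $v=(z-y)\circ h$ are smooth. At $\epsilon=0$,

$$v=(1-\eta/z_1)(x_{11}+\eta-z_1)E .$$

The coefficient of $E$ vanishes at $\eta=x_{12}^2/(2x_{11})$, and its derivative in $\eta$ there is $(1-\eta/z_1)^2>0$. We can therefore solve $v_{11}=\kappa$ for a smooth function $\eta(x,\kappa,\epsilon)$. Then $v-\kappa E$ vanishes at $\epsilon=0$, so it equals $\epsilon\hat v$ with $\hat v$ smooth. Finally, at $\kappa=\epsilon=0$ we have $h=0$ and $u=r=x-x_{11}E$. ■

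## 4. The descent method and upper bounds

The method of [11], with zero tolerance, is as follows.

**Algorithm 4.1**

**Step 0.** Fix $\sigma\in(0,1/2)$, $0<\gamma<\beta<1$ and $\zeta^0\in\mathbb R^n$. Put $k:=0$.

**Step 1.** Stop if $\Psi(\zeta^k)=0$. Otherwise evaluate $u,v,g$ at $(\zeta^k,F(\zeta^k))$.

**Step 2.** For $l=0,1,\ldots$, put $s:=\beta^l$, $t:=\gamma^l$ and $d:=su+(1-s)v$, until

$$\Psi(\zeta^k-td)-\Psi(\zeta^k)\le-\sigma t^2\|g\|^2. \tag{1}$$

**Step 3.** Put $\zeta^{k+1}:=\zeta^k-td$, increase $k$ by one, and return to Step 1.

Step 0 of [11] is printed with $\gamma>\beta$, but the rate proof there (see its equation (46)) and all the experiments use $\gamma<\beta$.

We call $l$ the *level* of a trial step. Note that $t=s^\nu\le s$. We write $s_k,t_k$ for the accepted values and $\Psi_k$ for $\Psi(\zeta^k)$.

**Definition 4.1** Let $\mathcal F(\mu,L)$ be the class of continuously differentiable mappings $F$ such that, for all $\zeta,\zeta'$,

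$$\langle F(\zeta)-F(\zeta'),\zeta-\zeta'\rangle\ge\mu\|\zeta-\zeta'\|^2,\qquad\|F(\zeta)-F(\zeta')\|\le L\|\zeta-\zeta'\| .$$

Then $N(\mathcal K,\mu)$ is the supremum, over $F\in\mathcal F(\mu,L)$ and $\zeta^0\in\mathbb R^n$, of the least $k$ with $\Psi_k\le\Psi_0/2$.

For a trial step, let $\Delta\Psi$ and $\Delta y$ be the changes in $\Psi$ and $F$. If $F\in\mathcal F(\mu,L)$, then

$$\langle d,\Delta y\rangle\le-\mu t\|d\|^2,\qquad\|\Delta y\|\le Lt\|d\|\le Lt\|g\|, \tag{2}$$

and Proposition 3.1 (c) gives

$$\Delta\Psi\le-t\langle u,d\rangle+\langle v,\Delta y\rangle+Ct^2\|g\|^2. \tag{3}$$

For $s\le1/2$, the inequality $\langle u,v\rangle\ge0$ also gives

$$\langle u,d\rangle\ge s\|u\|^2,\qquad\|d\|^2\ge\tfrac14\|v\|^2. \tag{4}$$

The next lemma is a dimension-free form of the descent estimate in [11,13].

**Lemma 4.1** *There is a constant $c_0\in(0,1)$ such that, for $F\in\mathcal F(\mu,L)$, every trial step with $s\le c_0\mu$ satisfies*

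$$\Delta\Psi\le-\sigma st\|g\|^2. \tag{5}$$

*Consequently, $s_k\ge s_*:=\beta c_0\mu$ and $t_k\ge t_*:=s_*^\nu$ for all $k$.*

*Proof* Let $s\le\min\{\mu/8,\mu/L^2\}$. By (2),

$$(1-s)\langle v,\Delta y\rangle\le-\mu t\|d\|^2+sLt\|u\|\|d\|\le-\frac{\mu t}2\|d\|^2+\frac{s^2L^2t}{2\mu}\|u\|^2 .$$

Combining this with (3), (4) and Proposition 3.1 (b), we obtain

$$\begin{aligned}\Delta\Psi&\le-st\Big(1-\frac{sL^2}\mu\Big)\|u\|^2-\frac{\mu t}8\|v\|^2+Ct^2\|g\|^2\\&\le-st\Big[\frac12\Big(1-\frac{sL^2}\mu\Big)-Cs^{\nu-1}\Big]\|g\|^2 .\end{aligned}$$

Since $\sigma<1/2$ and $\nu>1$, the bracket exceeds $\sigma$ when $s\le c_0\mu$ and $c_0$ is small. The last assertion holds because (5) implies (1). ■

**Theorem 4.1** *For every $\mathcal K$ and $F\in\mathcal F(\mu,L)$, we have $\Psi_{k+1}\le(1-c\mu^{2\nu})\Psi_k$. Hence $N(\mathcal K,\mu)\le C\mu^{-2\nu}$.*

*Proof* By (1), Lemma 4.1 and Proposition 3.1 (a), $\Psi_k-\Psi_{k+1}\ge\sigma t_*^2\Psi_k/2$. ■

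On a polyhedral cone, steps that achieve only this decrease cannot persist.

**Theorem 4.2** *If all $n_i\le2$, then $N(\mathcal K,\mu)\le C\mu^{-(1+\nu)}$.*

*Proof* We may take $\mathcal K=\mathbb R^n_+$. Replacing $F$ by $F(a\,\cdot)/a$ and $\zeta^0$ by $\zeta^0/a$ for a suitable $a>0$, we may also assume $\Psi_0=1$.

Let $\varepsilon\in(0,1/2]$ and suppose that $\Psi_N\ge1-\varepsilon$. For $k<N$ we then have $1/4\le\|g^k\|^2\le24$, and so

$$t_k^2\le(4/\sigma)(\Psi_k-\Psi_{k+1})\le4\varepsilon/\sigma. \tag{6}$$

Fix the constant $\varepsilon$ so that (6) forces $t_k\le s_k\le1/24$. It suffices to prove $N\le C/(\mu t_*)$, since a bounded number of reductions by the factor $1-\varepsilon$ halves $\Psi$.

Since $d=sg+(1-2s)v$, inequalities (2), (3) and (6) show that the $k$th step satisfies

$$(1-2s_k)t_k\langle u^k,d^k\rangle+\mu t_k\|d^k\|^2\le C(\Psi_k-\Psi_{k+1})-s_k\langle g^k,\Delta y^k\rangle .$$

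The left side is at least $c\mu t_k$, by (4) and $s_k\ge s_*$. Multiply by $s_*/s_k\le1$, note that $t_ks_*/s_k\ge t_*$, and sum. This gives

$$c\mu t_*N\le C-s_*\sum_{k<N}\langle g^k,\Delta y^k\rangle. \tag{7}$$

To estimate the sum, fix one coordinate and let $x_k,y_k$ be its values in $\zeta^k,F(\zeta^k)$. By Lemma 3.1 (a),

$$x_{k+1}=x_k-\theta_k\min\{x_k,y_k\}\quad\text{with}\quad s_kt_k/3\le\theta_k\le1/2. \tag{8}$$

Define

$$b_0:=|\min\{x_0,y_0\}|,\qquad b_{k+1}:=(1-s_kt_k/6)b_k,\qquad a_k:=\max\{x_k-b_k,0\}.$$

Since $x_{k+1}\ge(1-\theta_k)x_k$, induction gives $x_k\ge-b_k$. Hence $|a_k-x_k|\le b_k$. Also, either $|y_0|\le b_0$, or else $a_0=0$ and $y_0\ge0$. In both cases $S(a_0,y_0)\le6b_0^2$. We claim that

$$S(a_{k+1},y_k)\le S(a_k,y_k)+C(b_k^2-b_{k+1}^2). \tag{9}$$

*Case 1* $y_k\le0$. Then $x_{k+1}\ge x_k$, so $a_{k+1}\ge a_k$, and Lemma 3.1 (c) applies.

*Case 2* $y_k>0$ and $a_{k+1}\le a_k$. Lemma 3.1 (c) applies again.

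*Case 3* $y_k>0$ and $a_{k+1}>a_k$. Then $x_{k+1}>b_{k+1}\ge0$, so (8) gives $x_k\ge x_{k+1}>b_k/2$. Moreover, $x_k-x_{k+1}<b_k-b_{k+1}$, which by (8) implies $\min\{x_k,y_k\}<b_k/2$. Hence $y_k<b_k/2$. Since $a_{k+1}-a_k\le b_k-b_{k+1}$, Lemma 3.1 (b) gives (9).

Next, the Lipschitz continuity of $g$ yields

$$S(a_{k+1},y_{k+1})-S(a_{k+1},y_k)\le g(x_k,y_k)\Delta y_k+C\big(b_k+|\Delta x_k|+|\Delta y_k|\big)|\Delta y_k| .$$

Add this to (9), and sum over $k<N$ and over all coordinates. Let $b^k\in\mathbb R^n$ collect the numbers $b_k$. Since $S\ge0$ and $\|\Delta x^k\|+\|\Delta y^k\|\le Ct_k$, we obtain

$$-\sum_{k<N}\langle g^k,\Delta y^k\rangle\le C\|b^0\|^2+C\sum_{k<N}\big(t_k\|b^k\|+t_k^2\big).$$

Here $\|b^0\|\le3\|g^0\|\le15$, the sum of the $t_k^2$ is bounded by (6), and

$$s_*\sum_{k<N}t_k\|b^k\|\le6\sum_{k<N}\big(\|b^k\|-\|b^{k+1}\|\big)\le6\|b^0\| .$$

The right side of (7) is therefore at most $C$, as required. ■

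## 5. Lower bounds

Adding blocks to $\mathcal K$, or enlarging blocks, cannot decrease $N(\mathcal K,\mu)$. Indeed, let $F$ act as $L$ times the identity on the new coordinates, and start them at zero. They remain zero, by $\nabla\psi(0,0)=0$ and the observation in the proof of Proposition 3.1 (c). Throughout this section, $\Lambda:=L/4$.

**Theorem 5.1** *If $n\ge2$, then $N(\mathcal K,\mu)\ge c\mu^{-(1+\nu)}$, even for affine mappings.*

*Proof* It suffices to treat $\mathcal K=\mathbb R^2_+$. For large $R$, write $\zeta=(R+\xi,x)$ and set

$$F(\zeta):=(w,\ R+\Lambda\xi+\mu x),\qquad w:=\mu\xi-\Lambda x .$$

Then $F\in\mathcal F(\mu,L)$. Use $(w,x)$ as coordinates, and start at the centre of the rectangle

$$\mathcal R:=\{|w-1|\le1/10,\ |x-\Lambda/2|\le\Lambda/20\}.$$

By Lemma 3.2, as $R\to\infty$ we have $\Psi\to(w^2+x^2)/2$, $u\to(0,x)$ and $v\to(w,0)$. In the limit, a trial step has $\Delta x=-stx$ and $\Delta w=t(\Lambda sx-\mu(1-s)w)$, so

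$$\Delta\Psi\ge t\big(sx(\Lambda w-x)-\mu w^2\big).$$

This is positive on $\mathcal R$ whenever $s>C\mu$. For large $R$, these finitely many levels are therefore rejected everywhere on $\mathcal R$. We may also assume that $|v_2|\le\mu$ and $\Psi>\Psi_0/2$ on $\mathcal R$. An accepted step from $\mathcal R$ then changes $w$ and $x$ by at most $C\mu t\le C\mu^{1+\nu}$. Leaving $\mathcal R$ thus takes at least $c\mu^{-(1+\nu)}$ steps. ■

The proof of Theorem 4.2 used the fact that small steps never create negative components of the iterate. In $\mathcal K^3$, by contrast, an oscillating value of $F$ can hold the iterate outside the cone. The next lemma supplies such a motion.

Let $T:=\pi/2$. Let $\mathbb T$ be the flat torus of points $p=(\tau,\rho)$, with $\tau$ taken modulo $T$ and $\rho$ modulo $2\pi$. Put $\mathbb A:=\{p\in\mathbb T\mid0\le\rho\le1\}$. A dot denotes $\partial/\partial\tau$.

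**Lemma 5.1** *There are smooth mappings $X,Y:\mathbb T\to\mathbb S^6$ with the following properties.*

(a) *Each block $Y_i$ is positive semidefinite of rank one and has a smooth orthonormal eigenbasis. If $P_i$ is the orthogonal projector onto its kernel, then for some smooth function $\lambda_i$,*

$$\dot X_i=-X_i+\lambda_iP_i,\qquad\langle X_i,P_i\rangle>0,\qquad\langle\dot Y_i,P_i\rangle=0 .$$

(b) *We have $\dot Y=JY$ for a constant skew-symmetric operator $J$, and $\|JY\|$ is constant.*

(c) *For all $p,p'\in\mathbb A$,*

$$\langle X(p)-X(p'),Y(p)-Y(p')\rangle\ge c\operatorname{dist}(p,p')^2 .$$

*Proof* Put $\alpha:=\frac1{10}\cos4\tau$ and $\lambda:=1-6\cos8\tau$, and define

$$Q:=\begin{bmatrix}1&\alpha\\ \alpha&\alpha^2\end{bmatrix},\qquad Y^0:=\begin{bmatrix}\alpha^2&-\alpha\\-\alpha&1\end{bmatrix},\qquad X^0(\tau):=\int_0^\infty e^{-h}(\lambda Q)(\tau-h)\,dh .$$

Let $\mathbf X(\tau):=(X^0(\tau+jT/3))_{j=0,1,2}$, and define $\mathbf Y$ from $Y^0$ in the same way. With $\varphi:=\pi/4+\frac12\sin\rho\in(0,\pi/2)$, set

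$$X:=(\mathbf X\sin\varphi,\ \mathbf X\cos\varphi),\qquad Y:=(\mathbf Y\cos\varphi,\ \mathbf Y\sin\varphi).$$

(a) The projector onto the kernel of $Y^0$ is $Q/(1+\alpha^2)$. We have $\dot X^0=-X^0+\lambda Q$ and $\langle\dot Y^0,Q\rangle=0$. Integration gives

$$\begin{aligned}X^0_{11}&=1-6\operatorname{Re}\frac{e^{8i\tau}}{1+8i},\\ X^0_{12}&=-\frac1{10}\operatorname{Re}\Big(\frac{2e^{4i\tau}}{1+4i}+\frac{3e^{12i\tau}}{1+12i}\Big),\\ X^0_{22}&=-\frac1{200}\operatorname{Re}\Big(2+\frac{5e^{8i\tau}}{1+8i}+\frac{3e^{16i\tau}}{1+16i}\Big).\end{aligned}$$

The number $\langle Q(\tau),Q(\tau')\rangle=(1+\alpha(\tau)\alpha(\tau'))^2$ is within $0.0201$ of $1$, and $|\lambda|\le7$. Hence

$$\langle X^0,Q\rangle\ge X^0_{11}-0.15\ge1-6/\sqrt{65}-0.15>0 .$$

(b) Fix a matrix entry. Its three values in $\mathbf Y$ form a vector in $\mathbb R^3$ that is constant or rotates uniformly about the axis $(1,1,1)$. Thus $\dot{\mathbf Y}=J_0\mathbf Y$ with $J_0$ skew-symmetric and $\|J_0\mathbf Y\|$ constant. Take $J=\operatorname{diag}(J_0,J_0)$.

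(c) As a function of $\tau$, the product $\langle X^0(\tau+h),Y^0(\tau)\rangle$ contains only the frequencies $0$, $8$ and $16$. Its mean is $-\Gamma(h)$, where

$$\Gamma(h):=\frac1{100}\operatorname{Re}\Big(\frac12-\frac{2e^{4ih}}{1+4i}+\frac{3e^{8ih}}{2(1+8i)}\Big).$$

The non-zero frequencies cancel in the sum over the three shifts, so

$$\langle X(p'),Y(p)\rangle=-3\sin(\varphi+\varphi')\,\Gamma(\tau'-\tau).$$

With $h=\tau'-\tau$, the left side of (c) therefore equals

$$3\sin(\varphi+\varphi')\Big[\Gamma(h)+\Gamma(-h)-2\Gamma(0)+2\Gamma(0)\big(1-\cos(\varphi-\varphi')\big)\Big].$$

Here $\sin(\varphi+\varphi')\ge\cos1$ and $100\,\Gamma(0)=\frac12-\frac2{17}+\frac3{130}>0$. Since $1-\cos8h\le4(1-\cos4h)$,

$$\Gamma(h)+\Gamma(-h)-2\Gamma(0)=\frac1{100}\Big[\frac4{17}(1-\cos4h)-\frac3{65}(1-\cos8h)\Big]\ge\frac{1-\cos4h}{2000}.$$

Finally, $d\varphi/d\rho\ge\frac12\cos1$ on $[0,1]$. These estimates prove (c). ■

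We can now prove the main result.

**Theorem 5.2** *Suppose that six blocks of $\mathcal K$ have dimension at least $3$ and that the remaining blocks have total dimension at least $20$. Then*

$$N(\mathcal K,\mu)\ge c\mu^{-2\nu},$$

*even for infinitely differentiable mappings with Lipschitz continuous Jacobians.*

*Proof* We may assume $\mathcal K=(\mathcal K^3)^6\times\mathcal K'$ with $\dim\mathcal K'=20$. Using orthonormal coordinates for the last factor, write $\zeta=(x,\xi,\chi)\in\mathbb S^6\times\mathbb S^6\times\mathbb C$ and $F=(F_1,F_2,F_3)$.

Until Step 6 we replace the part of $\psi$ belonging to $\mathcal K'$ by its first limit in Lemma 3.2. The merit function is then

$$\Psi^\infty=\psi(x,F_1)+\tfrac12\|F_2\|^2+\tfrac12|F_3|^2 .$$

The two partial gradients used by the algorithm become $(u,0,0)$ and $(v,F_2,F_3)$, with $u,v$ evaluated at $(x,F_1)$.

Let $A$ be a large constant, to be fixed at the end. Take a level $l$ so large that $s=\beta^l$ and $t=\gamma^l$ satisfy

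$$s+A^3t/s\le A^{-2}. \tag{10}$$

Put

$$\delta:=st,\qquad\omega:=(\delta,A^3t^2),\qquad N_0:=\lfloor A^{-3}t^{-2}\rfloor,\qquad p_k:=k\omega .$$

Then $\omega=\delta(1,O(A^{-2}))$, and $p_k\in\mathbb A$ for $0\le k\le N_0$. In Steps 1–5, all constants are independent of $A$ and $l$. For a mapping $f$, the notation $f=O_1(a)$ means that both its supremum norm and its Lipschitz constant are at most $Ca$.

*Step 1: the six blocks.* We construct mappings on $\mathbb T$,

$$x=X+O_1(1/A),\qquad y=(A/s)Y+q,\qquad q=O_1(1),$$

such that, with $u,v$ evaluated at $(x(p),y(p))$,

$$x(p+\omega)=x(p)-t\big(su+(1-s)v\big),\qquad\psi(x,y)=O_1(1), \tag{11}$$

$$u_i=X_i-\langle X_i,P_i\rangle P_i+O(1/A),\qquad\frac{1-s}sv_i=\big(\langle X_i,P_i\rangle-\lambda_i\big)P_i+O(1/A). \tag{12}$$

Let $x=X(p)+f$, with $f$ in a fixed small closed ball about the origin. Since $\langle X_i,P_i\rangle>0$, we can apply Lemma 3.3 in the eigenbasis of $Y_i(p)$, with

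$$\epsilon=\frac s{A\|Y_i\|},\qquad\kappa=\frac s{1-s}\big(\langle x_i,P_i\rangle-\lambda_i\big).$$

This gives $y_i=(A/s)Y_i+\eta_iP_i$ and

$$u_i+\frac{1-s}sv_i=x_i-\lambda_iP_i+D_i=f_i-\dot X_i+D_i .$$

Here $D$ is a smooth function of $(f,p,s,1/A)$ that vanishes at $s=1/A=0$. Hence $D=O_1(1/A)$ as a function of $(f,p)$. The first equation of (11) becomes

$$f(p+\omega)=(1-\delta)f(p)+\delta\widetilde D(f(p),p), \tag{13}$$

where

$$\widetilde D:=\dot X(p)-\frac{X(p+\omega)-X(p)}\delta-D=O_1(1/A).$$

Let $\kappa_0=C/A<1/2$ bound $\widetilde D$ and its Lipschitz constant in each argument. Consider the mappings $f$ on $\mathbb T$ whose supremum norm and Lipschitz constant are at most $2\kappa_0$. They form a complete metric space under the supremum norm. The right side of (13), translated by $\omega$, maps this space into itself, because $\kappa_0(2\kappa_0+1)\le2\kappa_0$. It is a contraction with factor $1-\delta+\delta\kappa_0$. Its fixed point defines $x$, and we put $q_i=\eta_iP_i$. The remaining assertions follow from the smoothness of $\eta,\hat\psi,\hat u,\hat v$ in Lemma 3.3.

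*Step 2: the other coordinates.* Put $\xi(p):=AY(p)/(\Lambda s)$. By (10) and Lemma 5.1 (b),

$$w(p):=-\frac{\xi(p+\omega)-\xi(p)}{t(1-s)}=-\frac A\Lambda JY(p)+O_1(1/A). \tag{14}$$

Thus $\|w\|^2=W^2+O_1(1)$, where $W:=A\|JY\|/\Lambda$ is constant. Let $B:=W^2/2+C_0$. If the constant $C_0>2$ is large enough, the function

$$M:=\big(2(B-\rho)-\|w\|^2-2\psi(x,y)\big)^{1/2}$$

satisfies $M\ge1$ and $M=O_1(1)$ on $\mathbb A$. On $\mathbb A$, define

$$\vartheta(\tau,\rho):=2\pi\frac{\int_0^\tau M(h,\rho)\,dh}{\int_0^TM(h,\rho)\,dh},\qquad\widetilde w:=Me^{i\vartheta},\qquad V(\tau,\rho):=\int_0^\tau\widetilde w(h,\rho)\,dh .$$

For each $\rho$, the function $\widetilde w$ is a constant multiple of the $\tau$-derivative of $e^{i\vartheta}$. Hence $\widetilde w$ and $V$ are $T$-periodic in $\tau$, and both are $O_1(1)$.

Put $\chi^0:=0$ and $\chi^{k+1}:=\chi^k-t(1-s)\widetilde w(p_k)$. For $k<N_0$,

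$$\delta\widetilde w(p_k)=V(p_{k+1})-V(p_k)+O(A^3t^2).$$

Summation gives, for $0\le j,k\le N_0$,

$$|s\chi^k-s\chi^j|\le|V(p_k)-V(p_j)|+C|k-j|A^3t^2\le C\operatorname{dist}(p_k,p_j). \tag{15}$$

The intended iterates are $\zeta^k:=(x(p_k),\xi(p_k),\chi^k)$.

*Step 3: the mapping.* By Lemma 5.1 (c), $Y$ is bi-Lipschitz on $\mathbb A$, and the correspondence $Y(p)\mapsto X(p)$, $p\in\mathbb A$, is strongly monotone and Lipschitz. Let $H$ be an extension to $\mathbb S^6$ given by Lemma 2.2. It does not depend on $A$ or $l$.

At the points $Y(p_k)$, $0\le k\le N_0$, prescribe

$$G_1:=q-\Lambda x,\qquad G_2:=A\Big(w+\frac A\Lambda JY+\Lambda(x-X)\Big),\qquad G_3:=\widetilde w-s\chi^k,$$

with the right sides evaluated at $p_k$. By Step 1, (14) and (15), these data are $C$-Lipschitz. Extend them to $\mathbb S^6$ by Lemma 2.2. For arbitrary $(x,\xi,\chi)$, put $U:=\Lambda s\xi/A$ and

$$\begin{aligned}F_1&:=\Lambda x+\Lambda\xi+G_1(U),\\ F_2&:=-\Lambda x-sJ\xi+\Lambda H(U)+A^{-1}G_2(U),\\ F_3&:=s\chi+G_3(U).\end{aligned}$$

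Then $F(\zeta^k)=(y,w,\widetilde w)(p_k)$. The Lipschitz constant of $F$ is at most $2\Lambda+O(s)\le L$. For any two points, the skew-symmetric terms cancel in $\langle\Delta F,\Delta\zeta\rangle$, and so

$$\begin{aligned}\langle\Delta F,\Delta\zeta\rangle&\ge\Lambda\|\Delta x\|^2+\frac{cA-C}s\|\Delta U\|^2+s|\Delta\chi|^2-C\|\Delta U\|\big(\|\Delta x\|+|\Delta\chi|\big)\\&\ge\frac\Lambda2\|\Delta x\|^2+\frac{cA-C}s\|\Delta U\|^2+\frac s2|\Delta\chi|^2 .\end{aligned}$$

For large $A$, the mapping $F$ is therefore strongly monotone with modulus $c_1s/A$, where $c_1>0$ is a constant.

*Step 4: level $l$ passes the test.* Let $k<N_0$. By (11), (14) and the definition of $\chi^k$, the trial point of level $l$ from $\zeta^k$ is $\zeta^{k+1}$. By the choice of $M$,

$$\Psi^\infty(\zeta^j)=B-jA^3t^2\qquad(0\le j\le N_0). \tag{16}$$

The bound $\|g\|^2\le24\Psi^\infty$ remains valid for the limit function, so (1) requires a decrease of at most $12Bt^2$. Since $B=O(A^2)$, the test holds strictly for large $A$.

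*Step 5: every earlier level increases $\Psi^\infty$.* Consider a trial step from $\zeta^k$ at a level below $l$, with parameters $s',t'$. Then $s\le\beta s'$ and $t\le t'\le s'$. Write $p=p_k$ and

$$a:=s't',\qquad h:=\frac{st'(1-s')}{1-s}\le st'\le\beta a .$$

The step satisfies $s\Delta\chi=O(a)$, $\Delta\xi=-t'(1-s')w$, and

$$\Delta x=-au-h\frac{1-s}sv=O(a),\qquad\Delta U=\frac h\delta\big(Y(p+\omega)-Y(p)\big)=h\big(\dot Y+O(A^{-2})\big).$$

We estimate the three terms of $\Psi^\infty$ separately. Since $\widetilde w=O(1)$ and $\Delta F_3=O(a)$, the third term changes by $O(a)$.

For the first term, let $p':=p+(h/\delta)\omega$, so that $\operatorname{dist}(p,p')=O(a)$. Taylor's formula gives

$$Y(p)+\Delta U=Y(p')+O(h^2+h\delta)=Y(p')+O(s^2t'^2).$$

We have $\Delta F_1=(A/s)\Delta U+O(a)$ and $Ast'^2\le a$. Thus the trial value of $(x,F_1)$ is within $O(a)$ of $(x(p'),y(p'))$. At the latter point $\nabla\psi=O(1)$ by (12). By Proposition 3.1 (c) and the second part of (11), the first term also changes by $O(a)$.

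For the second term, Lemma 5.1 (a) and (c) give

$$b:=-\langle X,\dot Y\rangle=\langle\dot X,\dot Y\rangle\ge c .$$

Since $\langle P_i,\dot Y_i\rangle=0$, equation (12) yields

$$\langle\dot Y,\Delta x\rangle=ab+O(a/A).$$

Next, $Y(p)+\Delta U=Y(\tau+h,\rho)+O(h/A)$, and $(\tau+h,\rho)\in\mathbb A$. Since $H$ is Lipschitz and maps $Y$ to $X$ on $\mathbb A$,

$$\Delta H=h\dot X+O(h/A).$$

Finally, $\langle w,J\Delta\xi\rangle=0$ because $\Delta\xi$ is parallel to $w$. Using (14), we obtain

$$\Delta\big(\tfrac12\|F_2\|^2\big)\ge\langle w,\Delta F_2\rangle=A\langle\dot Y,\Delta x-\Delta H\rangle+O(a)=Ab(a-h)+O(a).$$

Altogether,

$$\Delta\Psi^\infty\ge\big(cA(1-\beta)-C\big)a>0$$

for large $A$. So the level is rejected.

*Step 6: return to the SOCCP.* Fix $A$ large enough for Steps 1–5. Given $\mu\le\mu_0$, let $l$ be the largest level with $c_1\beta^l/A\ge\mu$. Then $s\le C\mu$, and (10) holds if $\mu_0$ is small.

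Let $F^R$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $1/R$. It belongs to $\mathcal F(\mu,L)$, is infinitely differentiable, and has a Lipschitz continuous Jacobian. Let $\bar\zeta:=(0,R\mathbf 1)$, where $\mathbf 1$ is the identity element for $\mathcal K'$. Apply Algorithm 4.1 to the mapping $F^R(\cdot-\bar\zeta)$, starting from $\zeta^0+\bar\zeta$.

By Lemma 3.2, after translation by $\bar\zeta$, the merit function and the two partial gradients converge to those used above as $R\to\infty$, uniformly on bounded sets. Steps 4 and 5 involve finitely many strict inequalities. By induction on $k$, for large $R$ the first $N_0$ iterations all select level $l$, and the translated iterates converge to the points $\zeta^k$.

Their merit values converge to those in (16), which are at least $B-1>B/2$. Hence

$$N(\mathcal K,\mu)\ge N_0+1\ge A^{-3}s^{-2\nu}\ge c\mu^{-2\nu}.\qquad■$$

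The construction exploits the small decrease allowed by (1). A stronger test removes the difference between the cones.

**Corollary 5.1** *If the test (1) in Algorithm 4.1 is replaced by (5), then for every $\mathcal K$ with $n\ge2$,*

$$c\mu^{-(1+\nu)}\le N(\mathcal K,\mu)\le C\mu^{-(1+\nu)} .$$

*Proof* Lemma 4.1 and Proposition 3.1 (a) give $\Psi_{k+1}\le(1-\sigma s_*t_*/2)\Psi_k$. The proof of Theorem 5.1 uses only that trial steps which increase $\Psi$ are rejected. ■

**Remark 5.1**

(a) The mappings in Theorems 5.1 and 5.2 satisfy the hypotheses of [11, Theorem 5.1]. If an estimate $\Psi_k\le D\theta^k\Psi_0$, with $D\ge1$ and $0<\theta<1$, holds for all $F\in\mathcal F(\mu,L)$ and all starting points, then $N(\mathcal K,\mu)\le1+\log(2D)/(1-\theta)$. For the cones of Theorem 5.2, this forces $1-\theta\le C\mu^{2\nu}\log(2D)$.

(b) Theorem 5.2 covers every cone with at least thirteen non-polyhedral blocks. This includes the two cones $(\mathcal K^{10})^{100}$ and $(\mathcal K^{50})^{20}$ tested in [11], which thus have the same worst-case order. For the choice $\beta=0.9$, $\gamma=0.8$ used there, the exponent is about $4.24$ on these cones and about $3.12$ on the orthant.

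## 6. Conclusions

For strongly monotone Lipschitz mappings and $\gamma<\beta$, the rate of Pan and Chen can be improved to $1-c\mu^{2\nu}$, with $c$ independent of the cone. The exponent $2\nu$ cannot be lowered once the cone has six non-polyhedral blocks and twenty further coordinates. On polyhedral cones with $n\ge2$, the number of iterations per halving has the smaller exact order $\mu^{-(1+\nu)}$. Replacing $\gamma^{2l}$ by $(\beta\gamma)^l$ in the line search gives that order on all products with $n\ge2$.

Two questions remain. We have not determined the order for non-polyhedral cones outside the scope of Theorem 5.2, such as a single $\mathcal K^n$ with $n\ge3$. Also, our lower bounds concern estimates that hold from the first iteration, and they do not determine the asymptotic rate on a fixed problem.

## References

[1] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. 20 (2010), pp. 2833–2852.

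[2] J.-S. Chen, H.-T. Gao, and S. Pan, *An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer–Burmeister merit function*, J. Comput. Appl. Math. 232 (2009), pp. 455–471.

[3] J.-S. Chen, D. Sun, and J. Sun, *The SC¹ property of the squared norm of the SOC Fischer–Burmeister function*, Oper. Res. Lett. 36 (2008), pp. 385–392.

[4] J.-S. Chen and P. Tseng, *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Math. Program. 104 (2005), pp. 293–327.

[5] M.J. Fox and J.S. Shamma, *Population games, stable games, and passivity*, Games 4 (2013), pp. 561–583.

[6] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order cone complementarity problems*, SIAM J. Optim. 12 (2002), pp. 436–460.

[7] C. Geiger and C. Kanzow, *On the resolution of monotone complementarity problems*, Comput. Optim. Appl. 5 (1996), pp. 155–173.

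[8] J. Hofbauer and W.H. Sandholm, *Stable games and their dynamics*, J. Econom. Theory 144 (2009), pp. 1665–1693.

[9] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. 22 (1934), pp. 77–108.

[10] O.L. Mangasarian and M.V. Solodov, *A linearly convergent derivative-free descent method for strongly monotone complementarity problems*, Comput. Optim. Appl. 14 (1999), pp. 5–16.

[11] S. Pan and J.-S. Chen, *A linearly convergent derivative-free descent method for the second-order cone complementarity problem*, Optimization 59 (2010), pp. 1173–1197.

[12] P. Tseng, *Growth behavior of a class of merit functions for the nonlinear complementarity problem*, J. Optim. Theory Appl. 89 (1996), pp. 17–37.

[13] K. Yamada, N. Yamashita, and M. Fukushima, *A new derivative-free descent method for the nonlinear complementarity problem*, in *Nonlinear Optimization and Related Topics*, G. Di Pillo and F. Giannessi, eds., Kluwer, Dordrecht, 2000, pp. 463–487.
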